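\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{obs}{Observation}
\newtheorem{prop}{Proposition}
\newtheorem*{thmA}{Theorem A}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\INS}{\mathrm{INS}}

\title{Subexponential Bounds for Scheduling One Machine\\
with Few Job Lengths or a Small Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the scheduling of $n$ jobs with release and delivery times on one
machine to minimize the makespan. Vakhania's variable parameter algorithm
isolates $\nu$ emerging jobs and pays a factor $\nu!$ to insert them into a
sequence of the other jobs. We show that an optimal insertion can be found with
the factor
\[
\min\Bigl\{2^{\nu},\ 2^{O(\nu/\sqrt{\log(2+\nu/(\ell+\log n))})}\Bigr\},
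\]
where $\ell$ is the number of distinct processing times of the emerging jobs.
This is $2^{o(\nu)}$ whenever $\ell+\log n=o(\nu)$. With a rule of our own for
detecting emerging jobs, the same bound holds for the whole problem. In
particular, instances with $o(n)$ distinct processing times are solved exactly
in time $2^{o(n)}$, up to a polynomial factor. This cannot be extended to
$\delta n$ processing times, for any fixed $\delta>0$, unless {\sc Partition}
has a subexponential algorithm. For arbitrary processing times and fixed $k$, we
reach absolute error $p_{\max}/k$ with a factor $2^{o(\nu)}$ whenever
$\log n=o(\nu)$. We also give a $(1+1/k)$-approximation scheme for all instances
that takes $O(n\log n)+2^{O(k/\sqrt{\log k})}$ operations. The subexponential
bounds use, as a black box, an algorithm for constraint systems from a recent
preprint of Gaspers, which builds on the 2026 refutations of the Exponential
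Time Hypothesis.
\end{abstract}

\section{Introduction}

In many instances of an ${\cal NP}$-hard optimization problem, only some of the
$n$ given objects are difficult to arrange. {\em Variable Parameter Analysis},
proposed by Vakhania \cite{V}, lets the algorithm find these $\nu$ {\em emerging}
objects and charges all superpolynomial work to them. For scheduling one machine,
that work consists of enumerating permutations of the emerging jobs.

We ask how much search the emerging jobs require once they have been found.
Dynamic programming replaces their $\nu!$ permutations by their $2^\nu$ subsets.
Our main result is that far less is needed when processing times repeat, or when
a small absolute error is allowed.

The idea is to cut the time axis into slices. The release time and the deadline
of a job matter in at most two slices. In every other slice that can take the
job, it is interchangeable with any such job of the same length. So a slice has
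to know the names of only a few jobs, and mere counts for the rest. When lengths
repeat often, all this information fits into $O(\nu)$ bits, although the
schedule itself may need order $\nu\log\nu$ bits.

\subsection{Earlier work relevant to our approach}

A description by $O(\nu)$ bits has only recently become a route to
subexponential time. In October 2026, preprints of OpenAI \cite{OAI} and
Anthropic \cite{Ant} gave $2^{o(n)}$ algorithms for 3-SAT. Gaspers \cite{G}
extended them to constraints with large scopes and domains, and reports a Lean
verification of his results. We state his theorem as Theorem~A in Section~2. It
is the only result that our proofs take from elsewhere without proof.

The saving in the exponent is the square root of a logarithm, so it is of no use
on an encoding of a permutation. Koana, Kumabe and Nederlof \cite{KKN} overcame a
similar obstacle for Hamiltonicity and for set cover with small sets, and Chen,
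Mao and Zhang \cite{CMZ} did so for the latter problem. Both papers first
sparsify the input. We rely on the interchangeability of jobs instead. From
\cite[Lemma 4.5]{KKN} we borrow the device of arranging variables in a matrix,
guessing the size of each entry, and imposing one constraint per row and column.

\subsection{Scheduling problem}

An instance $I$ of $1|r_j,q_j|C_{\max}$ is a set $J$ of $n\ge2$ jobs. Job $j$ has
a release time $r_j\ge0$, a processing time or {\em length} $p_j\ge1$, and a
delivery time $q_j\ge0$, all integers. The machine processes one job at a time,
without interruption, and starts no job before its release. If $j$ leaves the
machine at time $c_j$, the {\em makespan} is $\max_j(c_j+q_j)$. Its minimum is
$\OPT$. The problem is equivalent to $1|r_j|L_{\max}$, and the equivalence
preserves absolute errors. We write $|I|$ for the binary size of $I$, $p(X)$ for
the total length of a job set $X$, and $p_{\max}$ for the largest length.
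Logarithms are binary.

Job $e$ {\em surrounds} job $j$ if $r_e<r_j$ and $q_e<q_j$. A job is {\em wide}
if it surrounds some job.

In the {\em insertion problem} we are also given a set $E\subseteq J$ of emerging
jobs and an order of $J\setminus E$, called the {\em backbone}. We seek the
minimum makespan $\INS$ among schedules that process $J\setminus E$ in that order.

\subsection{Earlier results on problem $1|r_j,q_j|C_{\max}$}

The problem is strongly ${\cal NP}$-hard, and Elffers and de Weerdt \cite{EW}
showed that it remains hard with only two job lengths. Dynamic programming over
subsets \cite{HK} solves it in time $2^n|I|^{O(1)}$. Erschler, Fontan, Merc\'e
and Roubellat \cite{EFMR} proved that the jobs that are not wide can be kept in a
fixed order. Mallem, Hanen and Munier-Kordon \cite{MHM} proved fixed-parameter
tractability in the largest number of jobs that surround one job. That parameter
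can be $n-1$. We know of no earlier $2^{o(n)}$ bound, even for two job lengths.

Vakhania \cite{V} detects emerging jobs from the critical segments, or kernels,
of the schedules that his algorithm creates. For the current set of emerging
jobs he solves an insertion problem by enumeration. His main theorem states the
runtime $\nu!\,(n-\nu)\,O(n\log n)$. A refined version replaces $\nu!$ by a
product of factorials.

The largest delivery time heuristic has absolute error at most $p_{\max}$
\cite{P,C}. Approximation schemes with ratio $1+1/k$ were given by Hall and
Shmoys \cite{HS} and by Mastrolilli \cite{M}, the latter with runtime
$O(n)+k^{O(k)}$. The scheme in \cite{V} has the factor $\kappa!$, where
$\kappa<k$ counts the long emerging jobs. In the worst case this is again
$2^{\Theta(k\log k)}$.

\subsection{Our contributions}

For $x\ge0$ and $D>0$ put
\[
\Phi(x,D)=\frac{x}{\sqrt{\log(2+x/D)}}.
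\]
This function is nondecreasing in both arguments. All our algorithms are
deterministic. Except for the bound $2^\nu$, the runtimes below rest on
Theorem~A.

\begin{theorem}[Exact algorithm]\label{exact}
(a) The insertion problem with $\nu$ emerging jobs of $\ell$ distinct lengths,
and an arbitrary backbone, can be solved in time
\[
\min\bigl\{2^\nu,\ 2^{O(\Phi(\nu,\;\ell+\log n))}\bigr\}\cdot|I|^{O(1)}.
\]
(b) Problem $1|r_j,q_j|C_{\max}$ can be solved within the same bound, where $\nu$
and $\ell$ refer to the jobs declared emerging by the procedure of Section~3.1.
All these jobs are wide.
\end{theorem}

The sizes of the numbers and the lengths of the non-emerging jobs are
unrestricted. The exponent is $o(\nu)$ if $\ell+\log n=o(\nu)$. It is
$O(\nu/\sqrt{\log\nu})$ if $\ell+\log n\le\nu^{1-\delta}$ for a fixed $\delta>0$.
If $\nu=O(\log n)$, the bound $2^\nu$ is polynomial. By monotonicity, (b) stays
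true when $\nu$ and $\ell$ are taken over all wide jobs, or over all jobs.

Part (a) applies to any job partition and any backbone, including those of
\cite{V}. It therefore replaces the factorial step of that paper with the same
value of $\nu$. In part (b), as in \cite{V}, the emerging jobs are found from
kernels during the run. Our rule for finding them is different, and we do not
claim that either count is always the smaller one.

\begin{theorem}[Small absolute error]\label{absolute}
For every instance and every integer $k\ge1$, a schedule of makespan at most
$\OPT+p_{\max}/k$ can be found in time
\[
2^{O(\Phi(\nu,\;\log n)\,\log 2k)}\,|I|^{O(1)}.
\]
Here $\nu$ is the number of jobs that this run declares emerging, all of which
are wide.
\end{theorem}

\begin{theorem}[Approximation scheme]\label{ptas}
For every instance and every integer $k\ge2$, a schedule of makespan at most
$(1+1/k)\OPT$ can be found with $O(n\log n)+2^{O(k/\sqrt{\log k})}$ arithmetic
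operations.
\end{theorem}

When the emerging jobs have pairwise distinct lengths, our exact bound is only
$2^\nu$. Section~6 shows that a subexponential exact bound for
$\ell=\Theta(\nu)$ would give one for {\sc Partition}. Section~2 collects the
basic tools, and Sections~3, 4 and~5 prove the three theorems.

\section{Preliminaries}

We identify a job sequence $\pi$ with the schedule that starts each job as early
as possible in that order. Its makespan is
\begin{equation}\label{path}
C_{\max}(\pi)=\max\{r_a+p(K)+q_o:\ K=(a,\dots,o)
\text{ is a contiguous segment of }\pi\}.
\end{equation}
We call a maximizing segment a {\em kernel} and its last job the {\em overflow
job}. Unlike in \cite{V}, a kernel here includes the jobs that delay its urgent
part. For a target makespan $C$, job $j$ has the {\em deadline} $d_j=C-q_j$ and
the {\em window} $[r_j,d_j]$.

Whenever the machine is free and some job is available, the largest delivery time
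(LDT) heuristic starts an available job with the largest $q_j$. We break ties by
the smallest $r_j$, and then by index. Let $\sigma$ be the resulting sequence,
and write $i\prec j$ if $i$ precedes $j$ in $\sigma$.

\begin{obs}\label{wide}
Job $e$ surrounds job $j$ if $e\prec j$ and $q_e<q_j$, and also if $j\prec e$ and
$r_e<r_j$.
\end{obs}
\begin{proof}
In the first case $j$ was not yet released when $e$ started, so $r_e<r_j$. In the
second case $e$ was available when $j$ was chosen, and a tie would have favored
$e$. So $q_e<q_j$.
\end{proof}

The next two lemmas are standard, see \cite{P,C} and \cite{HK}. The first holds
for arbitrary real data with positive lengths.

\begin{lemma}\label{ldt}
Suppose that every wide job has length at most $\lambda$, where $\lambda\ge0$.
Then for some nonempty $A\subseteq J$,
\[
C_{\max}(\sigma)\le\min_{j\in A}r_j+p(A)+\min_{j\in A}q_j+\lambda .
\]
\end{lemma}
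\begin{proof}
Let $o$ attain the makespan. Let $A$ be the longest segment that ends with $o$,
contains no idle time, and has all delivery times at least $q_o$. If no job ends
at the moment when $A$ starts, then $A$ starts at $\min_A r_j$. Otherwise a job
$e$ with $q_e<q_o$ ends at that moment. No job of $A$ was released when $e$
started. Hence $e$ surrounds $o$, and $A$ starts before $\min_A r_j+p_e$.
\end{proof}

The first three terms add up to at most $\OPT$. So for our instances
$C_{\max}(\sigma)\le\OPT+p_{\max}\le2\,\OPT$.

\begin{lemma}\label{dp}
Given a backbone, $m$ emerging jobs and a window for every job, we can find a
schedule that respects the backbone and the windows, if there is one, in time
$2^m|I|^{O(1)}$. The insertion problem is solved within the same bound.
\end{lemma}
\begin{proof}
For $X\subseteq E$ and $i\ge0$, compute the earliest time by which $X$ and the
first $i$ backbone jobs can be completed within their windows. The last job is
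the $i$th backbone job or a member of $X$, so each value follows from at most
$m+1$ earlier ones. For the second claim use binary search on $C$.
\end{proof}

\subsection{Constraint systems}

A {\em constraint system} has variables with finite domains and constraints given
by tables. The {\em width} of a variable is the logarithm of its domain size. The
width of a constraint is the sum of the widths of its variables.

\begin{thmA}[Gaspers {\cite[Theorem 27]{G}}]
Suppose that all constraints have width at most $B$ and that their widths sum to
at most $L$. Then satisfiability can be decided deterministically in time
$2^{O(\Phi(L,B))}$ times a polynomial in the size of the tables.
\end{thmA}

The cited theorem computes the sum, over all assignments, of the product of the
constraint values in any commutative ring. Theorem~A is the case of values $0$
and $1$ in the integers modulo $2^{\lceil L\rceil+1}$.

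\section{Exact algorithm}

Stage 0 decides which jobs are emerging. It repeatedly calls stage 1, which
solves an insertion problem.

\subsection{Stage 0: Detecting the emerging jobs}

We maintain a set $E$ of emerging jobs and a partition of $\sigma$ into
contiguous {\em parts}. For a job $j$ in a part $Q$, put
\[
r'_j=\min\bigl(\{r_j\}\cup\{r_f: f\in Q\setminus E,\ j\prec f\}\bigr),\qquad
q'_j=\min\bigl(\{q_j\}\cup\{q_f: f\in Q\setminus E,\ f\prec j\}\bigr).
\]
The {\em relaxation} of $Q$ is the insertion problem on the jobs of $Q$ with data
$(r',p,q')$, emerging set $E\cap Q$, and backbone order $\prec$. The following
proof adapts the dominance argument of \cite{EFMR}.

\begin{lemma}\label{relax}
The optimal value of the relaxation of $Q$ is at most $\OPT$.
\end{lemma}
\begin{proof}
By definition, for $b\in Q\setminus E$ and $j\in Q$,
\begin{equation}\label{agree}
j\prec b\ \Rightarrow\ r'_j\le r'_b,\qquad\qquad
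b\prec j\ \Rightarrow\ q'_j\le q'_b .
\end{equation}
Since $r'\le r$ and $q'\le q$, the jobs of $Q$ have a schedule of makespan at most
$\OPT$ under the primed data, if the backbone order is ignored. Take one with the
fewest inverted pairs of backbone jobs, and suppose that it has such a pair. Then
there are backbone jobs $a\prec b$ such that $b$ runs before $a$ with no backbone
job between them. Let $b$ start at $s$ and let $a$ end at $t$.

Call a job $j$ processed in $[s,t]$ {\em early} if $j\preceq a$, and {\em late}
otherwise. By \eqref{agree}, an early job has $r'_j\le r'_b\le s$, and a late job
has $q'_j\le q'_a$. Pack the early jobs against $s$ and the late jobs against
$t$, keeping the present order within each kind. Early jobs do not move right and
start at $s$ or later. Late jobs do not move left and end by $t$. So the schedule
stays feasible and its makespan does not grow. Now $a$ runs before $b$, and no
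other backbone pair has changed order. This contradicts our choice.
\end{proof}

\noindent{\bf Procedure Main.} Start with $E=\emptyset$ and with every job as its
own part. Repeat the following round.
\begin{enumerate}
\item For each part $Q$, let $\pi_Q$ be the sequence returned by stage 1 for the
relaxation of $Q$. Concatenate these sequences, in the order of the parts, into
$\pi$. Take a kernel $K=(a,\dots,o)$ of $\pi$ under the original data.
\item If $K$ meets several parts, merge them.
\item Otherwise $K$ lies in one part $Q$, and the first applicable case is
executed:
\begin{enumerate}
\item if $q'_o<q_o$, add to $E$ a job $f\in Q\setminus E$ with $f\prec o$ and
$q_f=q'_o$;
\item if $r'_a<r_a$, add to $E$ a job $f\in Q\setminus E$ with $a\prec f$ and
$r_f=r'_a$;
\item otherwise output $\pi$ and stop.
\end{enumerate}
\end{enumerate}
Ties are broken by any fixed rule, and $\nu$ is the final size of $E$. Cases (a)
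and (b) play the roles of the job types (1.1) and (1.2) of \cite{V}.

\begin{lemma}\label{main}
Procedure Main stops after at most $2n$ rounds, and every job in $E$ is wide. If
stage 1 always has absolute error at most $\varepsilon\ge0$, the output has
makespan at most $\OPT+\varepsilon$.
\end{lemma}
\begin{proof}
Every round but the last reduces the number of parts or enlarges $E$. An added
job surrounds $o$ or $a$, by Observation~\ref{wide}. In the last round $K$ is a
segment of $\pi_Q$, and
\[
C_{\max}(\pi)=r_a+p(K)+q_o=r'_a+p(K)+q'_o .
\]
By \eqref{path}, this is at most the makespan of $\pi_Q$ in the relaxation.
By Lemma~\ref{relax}, that makespan is at most $\OPT+\varepsilon$.
\end{proof}

{\small\noindent{\bf Example.} Let $(r,p,q)$ be $(0,4,0)$ for job 1 and $(1,1,5)$
for job 2. Then $\sigma=(1,2)$ has makespan 10 and kernel $(1,2)$, so the first
round merges the two parts. Now $q'_2=0<q_2$, and the second round declares job 1
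emerging. In the third round stage 1 returns $(2,1)$. Its kernel is $(2)$, and
the procedure stops with the optimal makespan 7.\par}

\subsection{Allocating jobs to slices}

All three theorems use the following abstract problem. An {\em allocation system}
with integer parameters $N\ge2$ and $M$ consists of:
\begin{itemize}
\item a set $E$ of $m$ jobs, divided into {\em classes}, with integer weights
$w_e\ge0$;
\item for each {\em slice} $i=1,\dots,N$, a set $E_i\subseteq E$ of eligible jobs
and a set $B_i\subseteq E_i$ of {\em border} jobs, where no job lies in more than
two sets $B_i$;
\item for some pairs of slices, a variable with a finite domain, called their
{\em link};
\item for each slice $i$ and each assignment $y$ to its links, a family
${\cal F}_i(y)$ of subsets of $E_i$, each of size at most $M$.
\end{itemize}
We require that the links of each slice have total width at most $M$, and that
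\begin{equation}\label{params}
m\le NM,\qquad |B_i|\le M,\qquad N^2\log(2+m+w(E))\le M .
\end{equation}
Links are needed only in Section~5.

The {\em $i$-signature} of $X\subseteq E_i$ consists of the set $X\cap B_i$, the
number of jobs of $X$ in each class, and the weight $w(X)$. A {\em solution}
consists of a partition of $E$ into sets $X_i\subseteq E_i$, values of the links,
and for each $i$ a set $Y_i\in{\cal F}_i(y)$ with the same $i$-signature as
$X_i$. The sets $Y_i$ need not be disjoint.

Give each job in a class $c$ of size $m_c$ the {\em cost}
$\gamma_c=\max\{1,\lceil\log(N/m_c)\rceil\}$. Let $\Gamma\ge m$ be the total cost
of $E$. Since $\log x\le x$, for every $z\ge1$ we have
\begin{equation}\label{cost}
m_c\gamma_c\le m_c(1+\log z)+N/z .
\end{equation}

\begin{lemma}\label{alloc}
Suppose that membership in the families ${\cal F}_i(y)$ can be tested in time
$\tau\ge1$. Then we can find a solution, or report that there is none, in time
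$\tau\cdot2^{O((NM+\Gamma)/\sqrt{\log N})}$.
\end{lemma}
\begin{proof}
Any factor $2^{O(M\log N)}$ is absorbed by the claimed bound. List the jobs class
by class, and cut the list into $N$ groups $G_1,\dots,G_N$ of at most $M$
consecutive jobs. Some groups may be empty.

{\em Guessing the costs.} Given a solution, let $g_{ui}$ be the cost of
$X_i\cap G_u$. These numbers sum to $\Gamma$. Each job costs at most
$\lceil\log N\rceil$, and $|X_i|=|Y_i|\le M$. So every row sum and column sum of
$(g_{ui})$ is at most $M\lceil\log N\rceil$. We try all nonnegative integer
matrices with these properties. By \eqref{params}, there are at most
$(m\lceil\log N\rceil+1)^{N^2}=2^{O(M\log N)}$ of them.

{\em Variables.} Fix a matrix. Let the variable $z_{ui}$ range over the
$i$-signatures of the subsets of $G_u\cap E_i$ of cost $g_{ui}$. Discard the
matrix if some domain is empty.

To bound the domain, let $\Lambda_u$ be the sum of $2^{-\gamma_c}$ over the
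classes that meet $G_u$. A class contained in $G_u$ contributes at most $m_c/N$.
At most two other classes meet $G_u$, and each contributes at most $1/2$. Hence
$\Lambda_u\le M/N+1$. Summing over all vectors $(n_c)$ of nonnegative counts for
these classes gives
\[
\sum_{(n_c)}2^{-\sum_c n_c\gamma_c}=\prod_c\frac1{1-2^{-\gamma_c}}\le4^{\Lambda_u},
\]
because $1/(1-x)\le4^x$ on $[0,1/2]$. So at most $2^{g_{ui}+2\Lambda_u}$ count
vectors have cost $g_{ui}$. The width of $z_{ui}$ is therefore at most
\begin{equation}\label{width}
|G_u\cap B_i|+g_{ui}+2M/N+2+\log(1+w(E))\ \le\ |G_u\cap B_i|+g_{ui}+4M/N,
\end{equation}
where we used \eqref{params} and $N\ge2$.

{\em Constraints.} The constraint of group $u$ reads $z_{u1},\dots,z_{uN}$. It
says that $G_u$ can be partitioned into subsets of $E_1,\dots,E_N$ with these
signatures. The constraint of slice $i$ reads $z_{1i},\dots,z_{Ni}$ and the links
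$y$ of that slice. It unites the border sets, adds the counts and adds the
weights. It says that the result is the $i$-signature of a member of
${\cal F}_i(y)$.

A solution with cost matrix $(g_{ui})$ satisfies all constraints. Conversely, a
satisfying assignment provides a partition of each group. Uniting their $i$th
pieces gives $X_i$, and the constraint of slice $i$ provides $Y_i$.

{\em Runtime.} Sum \eqref{width} along a row or a column. The border terms
contribute at most $2M$ to a row. The border terms and the links together
contribute at most $2M$ to a column. So Theorem~A applies with
\[
B=M(6+\lceil\log N\rceil),\qquad L=12NM+2\Gamma .
\]
Here $L/B=\Omega(N/\log N)$, so $\Phi(L,B)=O(L/\sqrt{\log N})$.

Each table has $2^{O(M\log N)}$ entries. A group has at most $N^M$ partitions,
and $E$ has at most $(eN)^M$ subsets of size at most $M$. Thus exhaustive search
builds all domains and tables, with witnesses, in time $\tau2^{O(M\log N)}$.
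Finally, we find a satisfying assignment by fixing the $O(N^2)$ variables one at
a time. This takes $2^{O(M\log N)}$ calls of Theorem~A.
\end{proof}

In our applications the set $Y_i$ comes with a schedule, and we pass from $Y_i$
to $X_i$ as follows.

\begin{obs}\label{replace}
Let $X$ and $Y$ have the same $i$-signature and the same total length. Suppose
that $Y$, possibly with some jobs outside $E$, is laid out without overlap in a
time interval. Then there is a class-preserving bijection $\phi:Y\to X$ that
fixes the border jobs, and a layout in the same interval with each $e\in Y$
replaced by $\phi(e)$. Corresponding start and end times in the two layouts
differ by at most $\sum_{e\in Y}|p_e-p_{\phi(e)}|$, and corresponding idle
periods have equal lengths.
\end{obs}
\begin{proof}
The signatures give $\phi$. Substitute the jobs in place, keeping the order and
the lengths of all idle periods. The total length is unchanged, and each endpoint
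moves by a partial sum of the differences $p_{\phi(e)}-p_e$.
\end{proof}

Since the total length is preserved, an error made in one slice is not passed on
to the next.

\subsection{Stage 1: Inserting the emerging jobs}

We state the next lemma so that it also serves Section~4. Consider an insertion
problem with $n\ge2$ jobs, of which $m$ are emerging. Let $R\ge1$ be an integer
with $R^3\log n\le m$, and put $N=6R+1$ and $h=\lceil m/R\rceil$. Let $S$ be the
number of distinct values $p(X)$ with $X\subseteq E$.

\begin{lemma}\label{insert}
Suppose that $E$ is given classes and integer weights $w_e\ge0$, with
$w(E)\le n^4$, such that
\begin{enumerate}
\item[(i)] lengths within a class differ by at most $\Delta$, and
\item[(ii)] sets with equal class counts and equal weight have equal total length.
\end{enumerate}
Then a sequence that respects the backbone and has makespan at most
$\INS+2h\Delta$ can be found in time
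$S^{O(R)}\,2^{O(\Gamma/\sqrt{\log N})}\,|I|^{O(1)}$.
\end{lemma}
\begin{proof}
Fix an integer target $C$. We describe a search that succeeds if $C\ge\INS$, and
that yields makespan at most $C+2h\Delta$ whenever it succeeds. Binary search
then finds a value $C$ for which the search succeeds while it fails for $C-1$.
Such a value satisfies $C\le\INS$.

{\em Slicings.} A {\em candidate time} is a release time, plus the total length
of some consecutive backbone jobs (possibly none), plus a value $p(X)$ with
$X\subseteq E$. There are at most $n(n+1)^2S$ candidate times. They include all
start and end times of any sequence that respects the backbone. A {\em slicing}
consists of:
\begin{itemize}
\item candidate times $s_1\le t_1\le s_2\le\dots\le s_N\le t_N$;
\item a division of the backbone into $N$ consecutive, possibly empty pieces;
\item for each $i$, a set $E_i$ that is either
$O_i=\{e\in E:r_e<t_i,\ d_e>s_i\}$ or a subset of $O_i$ with at most one element.
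\end{itemize}
Let $B_i$ consist of the jobs of $E_i$ whose window does not contain $[s_i,t_i]$.
Such a window has an endpoint in the open interval $(s_i,t_i)$, so a job lies in
at most two sets $B_i$. We try all slicings with $|B_i|\le h$ for every $i$.
There are $(nS)^{O(R)}$ of them.

Let ${\cal F}_i$ consist of the sets $Y\subseteq E_i$ with $|Y|\le h$ that can be
processed together with the $i$th backbone piece inside $[s_i,t_i]$, respecting
the windows and the backbone order. By Lemma~\ref{dp}, membership takes time
$2^h|I|^{O(1)}$. With no links and
\[
M=\max\{h,\lceil N^2\log(2+m+w(E))\rceil\}=O(m/R),
\]
this is an allocation system with $NM=O(m)$. We apply Lemma~\ref{alloc} to it.
Since $2^hn^{O(R)}=2^{O(m/R)}$ and $m\le\Gamma$, the total time is as claimed.

{\em The search succeeds if $C\ge\INS$.} Take an optimal sequence and mark every
$h$th emerging job in it. Sort the $2m$ window endpoints of the emerging jobs,
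with repetitions, and select every $h$th entry. For each selected entry $\theta$,
mark the first job that ends after $\theta$, if there is one. At most $3R$ jobs
are marked.

Each marked job forms a slice, and so does each maximal segment of unmarked jobs.
A slice extends from the start of its first job to the end of its last job. Add
empty slices at the last completion time to make their number $N$. For a marked
job, let $E_i$ consist of that job if it is emerging, and be empty otherwise. For
an unmarked segment, let $E_i=O_i$. For an empty slice, let $E_i=\emptyset$.

An unmarked segment has fewer than $h$ emerging jobs. Its open interval contains
no selected entry $\theta$, since the first job ending after $\theta$ would belong
to the segment. So this interval contains fewer than $h$ window endpoints, and
$|B_i|<h$. Hence this slicing is among those tried. Taking the emerging jobs of
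slice $i$ as both $X_i$ and $Y_i$ gives a solution.

{\em A solution yields a schedule.} In each slice, schedule $Y_i$ with its
backbone piece. By (ii), Observation~\ref{replace} lets us replace $Y_i$ by $X_i$
inside $[s_i,t_i]$. By (i), backbone jobs and border jobs move by at most
$h\Delta$. The remaining jobs of $X_i$ lie in their windows, because these
contain the slice. Now every job appears exactly once, and no release time or
deadline is violated by more than $h\Delta$. Delaying all jobs by $h\Delta$ gives
a feasible schedule of makespan at most $C+2h\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{exact}]
(a) The bound $2^\nu$ is Lemma~\ref{dp}. Put $D=\ell+\log n$ and $x=\nu/D$. If
$x<1$, then $\nu=O(\Phi(\nu,D))$, and that lemma gives the second bound as well.

Otherwise apply Lemma~\ref{insert} with $R=\lfloor x^{1/3}\rfloor$, one class for
each length, zero weights, and $\Delta=0$. By \eqref{cost} with $z=1$, we have
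$\Gamma\le\nu+N\ell=O(\nu)$. Also $\log N=\Omega(\log(2+x))$. Thus
$\Gamma/\sqrt{\log N}=O(\Phi(\nu,D))$. Finally,
\[
S\le\prod_c(m_c+1)\le(1+\nu/\ell)^\ell\le(1+x)^D,
\]
so $R\log S\le\nu x^{-2/3}\log(1+x)=O(\Phi(\nu,D))$. Running the two algorithms
side by side achieves the minimum of the two bounds.

(b) Use (a) as stage 1 of Procedure Main. Every call has at most $n$ jobs, and at
most $\nu$ emerging jobs of at most $\ell$ lengths. The claim follows from
Lemma~\ref{main} and the monotonicity of $\Phi$.
\end{proof}

\section{Scheduling with a small absolute error}

When lengths do not repeat, we put jobs of similar length into one class. Rounding
to these classes alone would let the error accumulate along the schedule. The
weights prevent this, since they fix the load of every slice.

\begin{proof}[Proof of Theorem~\ref{absolute}]
By Lemma~\ref{main} and the monotonicity of $\Phi$, it suffices to solve an
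insertion problem with $m$ emerging jobs, with error at most $p_{\max}/k$, in time
$2^{O(\Phi(m,\log n)\log2k)}|I|^{O(1)}$. If $m<\log n$ or $m<k$, then
$m=O(\Phi(m,\log n)\log 2k)$, and Lemma~\ref{dp} suffices. So assume that neither
holds. Put $R=\lfloor(m/\log n)^{1/3}\rfloor$, with $N$ and $h$ as in
Section~3.3.

Let $u$ be the largest length of an emerging job. Multiply all job data by $2km$,
leaving $u$ unchanged. Then round the length of each emerging job $e$ up to a
multiple $w_eu$ of $u$. This raises the optimum by at most $mu$, and undoing the
rounding cannot increase the makespan of a sequence.

We have $1\le w_e\le2km$, so $w(E)\le2km^2\le n^4$ and $S\le n^4+1$. Condition
(ii) of Lemma~\ref{insert} holds because lengths are proportional to weights. Put
job $e$ into class $\lceil2hw_e/m\rceil$. There are at most $4kh$ classes, and
condition (i) holds with $\Delta=mu/(2h)$. By \eqref{cost} with $z=k$,
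\[
\Gamma\le m(1+\log k)+4hN=O(m\log2k).
\]
Also $S^{O(R)}=2^{O(m/R^2)}$. So Lemma~\ref{insert} runs in the required time,
and it adds an error of at most $2h\Delta=mu$. In the original units the total
error is at most $2mu/(2km)\le p_{\max}/k$.
\end{proof}

\section{Polynomial time approximation scheme}

As in \cite{HS,M}, we round the data, choose positions for the long jobs, and let
the LDT heuristic add the short ones. The new part is the search for the
positions. Short jobs may be wide, and after rounding they can have order $k^2$
distinct windows. We show that their requirements can be checked through links of
total width $O(k)$.

\subsection{Relevant properties}

Put $H=24k$ and rescale time so that $C_{\max}(\sigma)=H$. Then
$H/2\le\OPT\le H$, so an absolute error of $12$ is enough. A job is {\em long} if
$p_j\ge1$, and {\em short} otherwise. There are at most $H$ long jobs.

Round release and delivery times down to integers, and round the lengths of the
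long jobs down to multiples of $1/H$. By \eqref{path}, undoing this rounding adds
at most $3$ to the makespan of any sequence. From now on job data are rounded,
while $\OPT$ refers to the unrounded instance.

We consider the integer targets $C\le H$ that are at least $H/2$, $p(J)$ and
$\max_j(r_j+p_j+q_j)$. The value $\lceil\OPT\rceil$ is one of them. Fix such a
$C$, and let $P(x,y)$ be the total length of the short jobs with $r_j\ge x$ and
$d_j\le y$.

A {\em placement} assigns to the long jobs non-overlapping intervals of their
lengths in $[0,C]$. Let $F(t)$ be the time in $[0,t]$ that it leaves free. An
interval $[s,t]$ assigned to a long job is {\em legal} if it lies in the window
of that job, $s$ is a multiple of $1/H$, and no short job $j$ has $s<r_j$ and
$d_j<t$.

\begin{lemma}\label{exists}
If $C\ge\OPT$, there is a placement with legal intervals such that
\begin{equation}\label{hall}
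F(x)+P(x,y)\le F(y)+1\qquad\text{for all integers }0\le x\le y\le C .
\end{equation}
\end{lemma}
\begin{proof}
Take a schedule of the rounded instance that respects all windows. It satisfies
$P(x,y)\le F(y)-F(x)$. Round the start of every long job down to a multiple of
$1/H$. Their lengths and release times are such multiples, so the long jobs stay
disjoint and inside their windows. Each moves by less than $1/H$, so the free
time in $[x,y]$ drops by at most $1$.

Let $[s,t]$ be the new interval of a long job. A short job $j$ that ran before it
has $r_j\le s$, as $r_j$ is an integer. One that ran after it has $d_j\ge t$. So
the interval is legal.
\end{proof}

\begin{lemma}\label{complete}
Suppose that a placement has the following properties.
\begin{enumerate}
\item[(i)] Each long job $e$ lies in $[r_e-1,d_e+1]$.
\item[(ii)] No assigned interval $[s,t]$ has $s<r_j-1$ and $d_j+1<t$ for a short
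job $j$.
\item[(iii)] $F(x)+P(x,y)\le F(y)+5$ for all integers $0\le x\le y\le C$.
\end{enumerate}
Then one run of the LDT heuristic gives a sequence whose makespan in the unrounded
instance is at most $C+11$.
\end{lemma}
\begin{proof}
Form an auxiliary instance in which the window of a long job is its assigned
interval and the window of a short job $j$ is $[r_j-1,d_j+1]$. Delivery times are
$C$ minus the deadlines. By (ii) and the disjointness of the intervals, no long
job is wide in this instance.

Let $A$ be a nonempty job set whose auxiliary windows lie in $[x,y]$. The total
length of its long jobs is at most the occupied time in $[x,y]$. If $A$ has short
jobs, apply (iii) to the smallest $r_j$ and the largest $d_j$ among them. Their
total length is then at most the free time in $[x,y]$ plus $5$. Hence
$p(A)\le y-x+5$.

By Lemma~\ref{ldt} with $\lambda=1$, the LDT schedule misses no auxiliary deadline
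by more than $6$. By (i), every auxiliary window lies in $[r_j-1,d_j+1]$. So after
a delay of $1$, every job starts at $r_j$ or later and ends by $d_j+8$. Undoing
the rounding adds at most $3$.
\end{proof}

\subsection{Placing the long jobs}

Put $R=\lceil H^{1/4}\rceil$ and $h=\lceil H/R\rceil$. We build allocation systems
whose solutions give placements as in Lemma~\ref{complete}.

\paragraph{Slices.} For an integer $x\in[0,C]$ let
\[
U(x)=x+\sum_{r_j\le x}p_j+\sum_{d_j\le x}p_j\le3H .
\]
The {\em cut points} $0=t_0<\dots<t_N=C$ are $0$, $C$, and the integers $x\ge1$
with $\lfloor U(x)/h\rfloor>\lfloor U(x-1)/h\rfloor$. Slice $i$ is
$[t_{i-1},t_i]$. Since $U(t_i-1)-U(t_{i-1})<h$, each slice has length at most $h$.
For the same reason, the jobs with a window endpoint in its interior have total
length less than $h$. We have $1<C/h\le N\le3R+1$, so $N=\Theta(R)$.

\paragraph{Guesses.} A {\em pivot} is a long job whose interval has a cut point in
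its interior. We guess the pivots and non-overlapping legal intervals for them. We
also guess the values $F(t_i)$, which are multiples of $1/H$, with $F(0)=0$. There
are $H^{O(R)}$ guesses. The pivots occupy only a prefix and a suffix of any slice,
so they leave a single, possibly empty, interval in it.

\paragraph{Jobs and classes.} Let $E$ be the set of the other long jobs. Let $E_i$
consist of those with $r_e<t_i$ and $d_e>t_{i-1}$. Let $B_i$ consist of the jobs
of $E_i$ whose window does not contain slice $i$. Each job lies in at most two
sets $B_i$, and $|B_i|<h$ because long jobs have length at least $1$. Put
$w_e=Hp_e$, so that $w(E)\le H^2$.

For each integer $v\ge0$, divide the length range $[2^v,2^{v+1})$ into $h$ equal
subranges. The jobs with lengths in one subrange form a class. Two jobs $e,f$ of a
class satisfy $|p_e-p_f|\le p_e/h$. Apply \eqref{cost} with $z=2^v$ to the classes
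of range $v$. Since $1+v\le2^v$, we get
\begin{equation}\label{gamma}
\Gamma\le p(E)+\sum_{v\ge0}hN2^{-v}=O(H).
\end{equation}

\paragraph{Links.} For a slice $a$ and an integer $y\ge t_a$, define
\[
g_a(y)=\max\{F(x)+P(x,y)-P(t_a,y):\ x\text{ an integer},\ t_{a-1}<x\le t_a\}.
\]
This value lies in $[0,2H]$ and depends on $F$ only inside slice $a$. Let $V_a(y)$
be the total length of the short jobs with $t_{a-1}<r_j<t_a$ and $d_j\le y$. The
difference $P(x,y)-P(t_a,y)$ is the total length of those among them with
$r_j\ge x$. Hence
\begin{equation}\label{slow}
0\le g_a(y')-g_a(y)\le V_a(y')-V_a(y)\qquad\text{for }y\le y'.
\end{equation}

Let $a<b$. Divide the integers of $[t_{b-1},t_b)$ into maximal intervals, called
{\em cells}, on which $\lfloor V_a\rfloor$ is constant. The cells do not depend
on $F$. The link of $a$ and $b$ is a list with one integer per cell. Its {\em
correct value} lists $\lfloor g_a\rfloor$ at the first point of each cell. Write
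$\lambda_{ab}(y)$ for the entry of the cell that contains $y$. By \eqref{slow},
the correct value satisfies
\begin{equation}\label{link}
g_a(y)-2<\lambda_{ab}(y)\le g_a(y).
\end{equation}

Let $\mu_{ab}=V_a(t_b-1)-V_a(t_{b-1})$. This is the total length of the short jobs
released in the interior of slice $a$ and due in the interior of slice $b$. There
are at most $\mu_{ab}+2$ cells. The correct list starts in $[0,2H]$, is
nondecreasing, and rises by at most $\mu_{ab}+1$ in total. We take all lists with
these properties as the domain of the link. There are at most
$(2H+1)2^{2\mu_{ab}+2}$ of them. By the choice of the cut points, the numbers
$\mu_{ab}$ that involve a given slice sum to less than $h$. So the links of each
slice have total width $O(h+N\log H)=O(h)$.

\paragraph{Families.} Given values of the links of slice $i$, a set
$Y\subseteq E_i$ belongs to ${\cal F}_i$ if its jobs have legal intervals inside
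the slice that overlap neither each other nor the pivots, and that pass the four
tests below. In these tests, $F$ is computed on slice $i$ from the guessed
$F(t_{i-1})$, the pivots and the chosen intervals.
\begin{enumerate}
\item The computed value of $F(t_i)$ equals the guessed one.
\item Inequality \eqref{hall} holds whenever each of $x,y$ lies in slice $i$ or is
a cut point.
\item For each $b>i$, the link of $i$ and $b$ has its correct value.
\item For each $a<i$ and each integer $y\in[t_{i-1},t_i)$, we have
$\lambda_{ai}(y)+P(t_a,y)\le F(y)+1$.
\end{enumerate}
Every such set has $|Y|\le p(Y)\le h$. Membership is tested with $H^{O(h)}$
operations by trying all start times. Since $N^2\log H=O(h)$, we have defined an
allocation system with some $M=O(h)$, and $NM=O(H)$.

\subsection{Soundness and time complexity}

\begin{lemma}\label{sound}
If $C\ge\OPT$, the allocation system has a solution for some guess. Any solution,
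for any guess, yields a placement that satisfies the conditions of
Lemma~\ref{complete}.
\end{lemma}
\begin{proof}
Take the placement of Lemma~\ref{exists}, with its pivots, its values $F(t_i)$ and
the correct link values. Let $X_i=Y_i$ be the set of non-pivot jobs placed in
slice $i$. Tests 1--3 clearly hold. By \eqref{hall} we have
$g_a(y)+P(t_a,y)\le F(y)+1$, so test 4 follows from \eqref{link}.

Conversely, take a solution. Combine the pivots with the layouts of all sets
$Y_i$. In this layout a job may be repeated or missing. By test 1, its free time
function $F$ agrees with the guessed values and with the functions used in the
tests. We claim that
\[
F(x)+P(x,y)\le F(y)+3\qquad\text{for all integers }0\le x\le y\le C .
\]
Test 2 covers all cases except when $x$ and $y$ lie in the interiors of different
slices $a<b$. In that case, tests 3 and 4 and \eqref{link} give
\[
F(x)+P(x,y)\le g_a(y)+P(t_a,y)<\lambda_{ab}(y)+2+P(t_a,y)\le F(y)+3 .
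\]

Equal weights give $p(X_i)=p(Y_i)$. So Observation~\ref{replace} lets us replace
$Y_i$ by $X_i$ in the interval that the pivots leave in slice $i$. Every endpoint
moves by at most $p(Y_i)/h\le1$. Now each long job appears exactly once, so we
have a placement.

Pivots do not move, border jobs move by at most $1$, and every other job has a
window that contains its slice. This gives (i). The endpoints of each new interval
are within $1$ of those of a legal interval, which gives (ii). Finally, every free
period keeps its length and moves by at most $1$. So each value of $F$ changes by
at most $1$, and the claim gives (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ptas}]
Apply Lemma~\ref{alloc} to all targets and all guesses, and take the smallest $C$
for which a solution is found. By Lemma~\ref{sound}, $C\le\lceil\OPT\rceil$. By
Lemmas~\ref{sound} and~\ref{complete}, we obtain a sequence of makespan at most
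\[
C+11\le\OPT+12\le(1+1/k)\OPT .
\]
The rounding and the two LDT runs take $O(n\log n)$ operations. The search uses
the short jobs only through their total length for each of the $O(H^2)$ rounded
pairs $(r_j,q_j)$, and these totals are computed once. By \eqref{gamma} and
$\log N=\Theta(\log H)$, the search takes
\[
H^{O(R)}\cdot H^{O(h)}\cdot2^{O(H/\sqrt{\log H})}=2^{O(k/\sqrt{\log k})}
\]
operations.
\end{proof}

\section{The dependence on the number of lengths}

Theorem~\ref{exact} is subexponential when the number of lengths is sublinear. A
padded form of the classical reduction from {\sc Partition} shows what any
extension to a linear number would imply.

\begin{prop}
Fix $\delta>0$. Suppose that the instances with at most $\delta n$ distinct
lengths can be solved in time $2^{o(n)}|I|^{O(1)}$, or that this holds for the
insertion problems with at most $\delta n$ lengths and $\nu=n-1$. Then {\sc
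Partition} with $z$ numbers can be solved in time $2^{o(z)}$ times a polynomial in
the input size.
\end{prop}
\begin{proof}
Let the positive integers $a_1,\dots,a_z$ sum to $2A$, and put
$u=\lceil(z+1)/\delta\rceil$. Create one job with $(r,p,q)=(0,a_i,u)$ for each
$i$, then $u$ jobs $(0,1,0)$, and one separator job $(A,1,A+u)$. There are
$n=O(z)$ jobs and at most $z+1\le\delta n$ lengths. All other jobs surround the
separator, and taking it as the whole backbone imposes no restriction.

In a schedule of makespan at most $2A+1+u$, the separator occupies $[A,A+1]$ and
the first $z$ jobs end by $2A+1$. They therefore split into two sets of total
length $A$. Conversely, such a split, followed by the $u$ unit jobs, attains this
makespan.
\end{proof}

The best bound that we know for {\sc Partition} is the randomized $O(2^{0.49z})$
algorithm for {\sc Subset Sum} in \cite{SS}.

\section{Conclusion}

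The factorial cost of inserting the emerging jobs can always be reduced to
$2^\nu$. Given Theorem~A, it drops to $2^{o(\nu)}$ for an exact solution when
$\ell+\log n=o(\nu)$. For arbitrary lengths and $\log n=o(\nu)$, the same holds if
we accept an error of any fixed fraction of $p_{\max}$. The same allocation lemma
gives an approximation scheme that is subexponential in $k$. We make no claim of
practical speed for the algorithms that call Theorem~A.

Three questions remain open. Can the term $\log n$ be removed from the exponents?
Is there a subexponential exact algorithm when the lengths are distinct but
polynomially bounded in $\nu$? Can the base 2 be lowered for all instances? For
the insertion problem, the last question contains the corresponding question for
bin packing, posed in \cite{NPSW}.

\end{document}
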